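# Beyond the Finite Horizon: A Fractional-Moment Law for the Lyapunov Spectrum of Single-Sample SGD on Wide Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the Lyapunov spectrum of single-sample SGD with constant step $\eta\neq1$ on $N$ Gaussian samples of equal curvature in dimension $d$, as $N/d\to0$. For $q\le (N+1)/2$, the $q$-th exponent per epoch on the span of the data is
$$\frac{|1-\eta|^{p}-1}{p}+o(1),\qquad p=\frac{2\log(N/q)}{\log(d/q)}.$$
Replacing $p$ by $-p$ gives the $q$-th exponent from the bottom. The Brownian stochastic gradient flow (SGF) obeys the same law with the function $-\eta+(p-1)\eta^2/2$. The main step is a lower bound on volume growth that is uniform over initial tangent frames.

The law shows how far the recent finite-horizon theory of the stochastic stability cocycle can be extended. For least squares at a small fixed aspect ratio, the agreement between SGD and SGF fails for long-time volume growth in proportionally many directions. In a proportional model where only $d^\gamma$ samples have curvature, $0<\gamma<1$, the finite-horizon law holds for $c\log d$ epochs and, if $\eta>2$, fails within $C\log d$ epochs. Stability in that model is decided by a moment of order $2\gamma$. In one instance, mean-field theory and SGF predict stability at every step size, while the limiting SGD exponent is positive for $5<\eta<10$.

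## 1. Introduction

Whether SGD can stay near a minimum is decided over infinitely many passes through the data. For least squares with batch size one and step $\eta$, perturbations are carried by
$$(I-\eta x_{i_{m-1}}x_{i_{m-1}}^\top)\cdots(I-\eta x_{i_0}x_{i_0}^\top).\tag{1}$$
Under regularity conditions, the sign of the top Lyapunov exponent of this product determines stability (Chemnitz & Engel, 2025).

High-dimensional theory instead fixes the number of epochs and lets the dimension grow (Fan & Wang, 2026; Nishiyama & Imaizumi, 2026). In that regime, Anonymous (2026) studies the growth of $q$-dimensional tangent volumes for fixed $q$, states a deterministic law for it, and defines a *stochastic edge* from the long-time limit of the law. That paper also states two reductions. In linear models, SGD and SGF have the same volume law. At a frozen minimum, the stationary mean-field exponent is the Lyapunov exponent.

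We ask what remains of this picture when $q$ and the horizon are unrestricted. We answer the question for a family of models in which every Lyapunov exponent can be computed: batch size one, constant step $\eta\ne1$, and $N\ll d$ Gaussian samples of equal curvature.

The first main result is a *fractional-moment law*. The $q$-th exponent is asymptotically the $L^p$ growth rate of one isolated sample, at the order $p=2\log(N/q)/\log(d/q)$. For $N=d^\gamma$, the top exponent therefore lies strictly between the isolated-sample exponent ($p=0$) and the mean-square exponent ($p=2$), unless $\eta=2$. The second main result shows that the upper bound on the top half of the spectrum holds for all nearly orthogonal designs. It is attained under a deterministic spreading condition, so Gaussian data are extremal. The third applies the law to proportional asymptotics. It gives a nonzero Poisson–Brownian correction for least squares at small aspect ratio. It also gives a model with few curved samples in which the finite-horizon law lasts for exactly order $\log d$ epochs and misses the true edge.

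The gap between typical and mean-square growth is well recognized. Agaskar et al. (2014) study it for randomized Kaczmarz, with a nonrigorous estimate of the typical rate. Gess & Heydecker (2026) and Meterez et al. (2026) discuss it for SGD.

The closest ideas come from physics. Daido (1984) found that weak coupling shifts Lyapunov exponents by an inverse logarithm. Takeuchi et al. (2011) treat the log-amplitudes of globally coupled units as diffusing particles held above a floor by the coupling, and they predict subextensive bands of exponents. Related freezing effects appear in Cook & Derrida (1990) and Bernard et al. (2025). These analyses are heuristic, and our intuition comes from them. Exact rigorous results are known for matrices with fresh independent entries (Newman, 1986; Comets et al., 2019). In (1) the couplings have both signs and are reused forever, so a lower bound must exclude cancellation using only the randomness of the sampling. To our knowledge, the spectrum of (1) in this regime has not been determined before.

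Section 2 defines the cocycles, Section 3 states the spectral law, and Section 4 draws its consequences. Section 5 outlines the proofs, which are given in full in the appendices. They use no result of Anonymous (2026).

## 2. Problem Setting and Lyapunov Spectrum

### 2.1. The Two Cocycles

Let $x_1,\dots,x_N\in\mathbb R^d$ be linearly independent, with span $\mathcal V$ and Gram matrix $G=(x_i^\top x_j)$. Unmarked norms are Euclidean or operator norms.

**Definition 2.1** (Jump and diffusion cocycles)**.** Let $Z^1,\dots,Z^N$ be independent *clocks*. For SGD they are unit-rate Poisson processes. For SGF, $Z^i_t=t+W^i_t$ with $W^i$ a standard Brownian motion. A tangent vector solves the Itô equation $du_t=-\eta\sum_i x_ix_i^\top u_{t-}\,dZ^i_t$. This flow fixes $\mathcal V^\perp$. On $\mathcal V$, in the basis $(x_i)$, its matrix solves
$$d\Phi_t=-\eta\,\mathrm{diag}(dZ_t)\,G\,\Phi_{t-},\qquad \Phi_0=I_N.\tag{2}$$

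With Poisson clocks, the flow is the product (1) with independent uniform indices, run at $N$ steps per unit time. One unit of time is thus one epoch. The two flows have identical second moments $\mathbb E[u_tu_t^\top]$.

**Definition 2.2** (Volume exponents and spectrum)**.** For fixed data, set
$$\Lambda_q=\lim_{k\to\infty}\frac1k\,\mathbb E\log\|\wedge^q\Phi_k\|,\qquad \lambda_q=\Lambda_q-\Lambda_{q-1},\qquad\Lambda_0=0.\tag{3}$$
The limit also holds almost surely without the expectation (Furstenberg & Kesten, 1960), and $\lambda_1\ge\dots\ge\lambda_N$.

**Definition 2.3** (One-sample moment exponents)**.** For one sample of unit length, $\mathbb E|\Phi_t|^p=e^{tp\chi(p)}$, where
$$\chi_{\rm SGD}(p)=\frac{|1-\eta|^p-1}{p},\qquad \chi_{\rm SGF}(p)=-\eta+\frac{(p-1)\eta^2}{2}.\tag{4}$$
We set $\chi_{\rm SGD}(0)=\log|1-\eta|$, and we omit the subscript in statements that hold for both flows.

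### 2.2. Nearly Orthogonal Designs

**Assumption 2.4** (Weak, spread coupling)**.** We consider a sequence of Gram matrices, of arbitrary sizes $N$, and numbers $\varepsilon\to0$. For constants $K,\theta>0$:

- **(D1)** $\|G-I\|\le K\varepsilon$.
- **(D2)** $\max_i|G_{ii}-1|=o(\varepsilon)$.
- **(D3)** $\|G_{S^c,S}\,v\|\ge K^{-1}\varepsilon\|v\|$ for all $S\subset[N]$ with $|S|\le\theta N$ and all $v\in\mathbb R^S$.

For $1\le q\le(N+1)/2$, the *effective order* is
$$p_q=\frac{2\log(N/q)}{\log(N/q)+2\log(1/\varepsilon)}\in[0,2).\tag{5}$$
Equivalently, $q/N=\varepsilon^{r(p_q)}$ with $r(p):=2p/(2-p)$. For Gaussian data we take $\varepsilon=\sqrt{N/d}$, which gives $p_q=2\log(N/q)/\log(d/q)$.

## 3. Main Results

Throughout, $\eta>0$ is fixed, and $\eta\ne1$ for SGD.

**Theorem 3.1** (Fractional-moment law)**.** *Let $x_i\sim\mathcal N(0,I_d/d)$ be independent, with $N/d\to0$. For both SGD and SGF,*
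$$\lambda_q=\chi(p_q)+o(1),\qquad \lambda_{N+1-q}=\chi(-p_q)+o(1),\qquad \frac{\Lambda_q}{q}=\chi(p_q)+o(1).\tag{6}$$
*The errors tend to zero in probability over the data, uniformly in $1\le q\le (N+1)/2$.*

For example, if $N=\lceil d^\gamma\rceil$ and $q=\lceil d^{\gamma'}\rceil$ with $0\le\gamma'<\gamma<1$, then
$$\lambda_q\to\chi\Big(\frac{2(\gamma-\gamma')}{1-\gamma'}\Big).$$
On a logarithmic index scale, the spectrum traces the moment function of a single sample.

The order $p_q$ has a heuristic explanation, which the proofs do not use. A unit $q$-frame leaks amplitude $\sqrt{q/d}$ to a typical sample. Relative to the rate $\chi(p)$, that sample's own multiplier eventually gains a factor $R$ with probability about $R^{-p}$. Sustaining $q$ directions requires $N(q/d)^{p/2}\approx q$, which is (5).

**Theorem 3.2** (Universal bound and its attainment)**.**

1. *Under (D1) alone, uniformly in $1\le q\le(N+1)/2$,*
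$$\lambda_q\le\chi(p_q)+o(1),\qquad\lambda_{N+1-q}\ge\chi(-p_q)-o(1).\tag{7}$$
2. *Under (D1)–(D3), the three equalities (6) hold uniformly in the same range.*

Some spreading condition is necessary in part 2, since for $G=I$ every exponent equals $\chi(0)$.

## 4. Jump–Diffusion Separation and the Limits of the Finite-Horizon Law

We now turn to proportional asymptotics, with $n$ Gaussian samples and $n/d\to\phi$. The first consequence concerns ordinary least squares, where $N=n$ and the cocycle does not depend on the iterate.

**Corollary 4.1** (A jump correction in the linear regime)**.** *Fix $\eta\ne1$ and $s,\delta>0$. There is $\phi_0>0$ with the following property. If $0<\phi<\phi_0$ and $q=\lceil\phi^sn\rceil$, then with probability tending to one, both flows satisfy*
$$\Big|\frac{\Lambda_q}{q}-\chi\Big(\frac{2s}{1+s}\Big)\Big|\le\delta$$
*on the span of the data. In particular, for $s=1$ and $\eta>1$, the quantity $(\Lambda_q^{\rm SGD}-\Lambda_q^{\rm SGF})/q$ is within $2\delta$ of $2(\eta-1)$.*

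At $\eta=3$ and $s=1$, the growth per direction is about $+1$ for SGD and $-3$ for SGF. The vanishing of the linear jump correction (Anonymous, 2026, Theorem 4.1) therefore cannot be extended to all $q$ and all times.

The second consequence concerns the top exponent, for any $\phi\in(0,\infty)$. Fix $\gamma\in(0,1)$ and $\rho>0$. Put $N=\lceil d^\gamma\rceil$ and $Y_i=\mathbf 1\{i\le N\}$, and use the sample losses
$$\widehat L_i(\Theta)=Y_i\log\cosh(x_i^\top\Theta)+\frac{\rho}{2n}\|\Theta\|^2,\qquad i\in[n].\tag{8}$$
This convex model has Gaussian design, bounded loss derivatives and a ridge penalty. With batch size one, it satisfies Assumptions A.2–A.4 and F.1 of Anonymous (2026).

Start at the minimizer $\Theta=0$, where all sample gradients vanish. Both SGD and SGF then stay there. The SGD Jacobians are $J_m=(1-\eta\rho/n)I-\eta Y_{i_m}x_{i_m}x_{i_m}^\top$. For a deterministic $u_0$ with $\|u_0\|^2=d$, write
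$$\Lambda^{(d)}_{1,t}=\frac1t\log\frac{\|J_{\lfloor nt\rfloor-1}\cdots J_0u_0\|}{\|u_0\|}.$$

**Theorem 4.2** (Logarithmic horizon and the true edge)**.** *In model (8), the following hold.*

1. *There is $c>0$ such that, for each $\tau>0$, $\ \sup_{\tau\le t\le c\log d}|\Lambda^{(d)}_{1,t}+\eta\rho|\to0$ in probability. In particular, the stationary mean-field exponent is $-\eta\rho$.*
2. *The top Lyapunov exponents per epoch on $\mathbb R^d$ converge in probability to*
$$-\eta\rho+\Big(\frac{|1-\eta|^{2\gamma}-1}{2\gamma}\Big)_+\ \ (\mathrm{SGD},\ \eta\ne1),\qquad -\eta\rho+\Big(\frac{(2\gamma-1)\eta^2}{2}-\eta\Big)_+\ \ (\mathrm{SGF}).\tag{9}$$
3. *If $\eta>2$, there is $C<\infty$ such that, with probability tending to one,*
$$\sup_{1\le t\le C\log d}\big(\Lambda^{(d)}_{1,t}+\eta\rho\big)\ge\tfrac12\chi_{\rm SGD}(2\gamma)>0.$$

Under the assumptions of Anonymous (2026), the volume law of its Theorem 3.3 thus cannot in general be extended past order $\log d$ epochs. Its frozen-minimum reduction (Corollary 4.4, item 3), read as a statement about the limit of the Lyapunov exponents, needs a further hypothesis. One expects a vanishing fraction of samples to escape a mean-field limit. The content of (9) is their exact collective effect.

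**Example 4.3** (Two edges where none is predicted)**.** Take $\gamma=1/4$ and $\rho=2/5$. The mean-field and limiting SGF exponents both equal $-2\eta/5$. For $\eta>2$, the limiting SGD exponent is
$$-\tfrac25\big(\sqrt{\eta-1}-2\big)\big(\sqrt{\eta-1}-3\big),$$
which is positive exactly for $5<\eta<10$.

The diffusion can also err in the other direction. For $(\gamma,\rho,\eta)=(3/4,4,26)$, the limits in (9) are $-64/3$ for SGD and $39$ for SGF.

## 5. Proof Roadmap and Technical Contributions

Both bounds are organized around one matrix. Given a trial rate $\lambda$ and $U_0\in\mathbb R^{N\times q}$ with orthonormal columns, put
$$U_t=\Phi_tU_0,\qquad \Gamma_k=e^{-2\lambda k}U_k^\top U_k,\qquad R_k=\Big(\sum_{j=0}^k\Gamma_j\Big)^{-1}.\tag{10}$$
The sequence $R_k$ is adapted and decreases from $R_0=I$. It stays large only in directions that have not outgrown the trial rate. The upper bound follows from a scalar recursion for the rows of $U_kR_k^{1/2}$. The lower bound rests on the next statement.

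**Proposition 5.1** (Uniform amplification)**.** *Assume (D1)–(D3), and assume that $\psi(p):=p\chi(p)$ is strictly convex. Fix $0<p<2$, $\lambda<\chi(p)$ and $\beta>0$. Put*
$$\omega=\varepsilon^{-r(p)},\qquad \mathcal I=p\psi'(p)-\psi(p)>0,\qquad T=\lceil(1+\beta)\mathcal I^{-1}\log\omega\rceil.$$
*If $1\le q\le N\omega^{-1-3\beta}$, then $\sup_{U_0}\mathbb E\operatorname{tr}R_T=o(q)$.*

The proof draws a random direction with covariance $R_T/q$ and shows that it must vanish. Many more than $q$ samples have unusually favorable clocks. A direction that fails to grow must be almost absent from those samples. Sampling noise prevents this from happening by cancellation, so the direction must be almost absent from most samples. Condition (D3) rules that out.

Three standard devices enter the proofs: the log-determinant potential of adaptive regression (Lai & Wei, 1982), size-biasing (Lyons et al., 1995), and the small-ball method (Koltchinskii & Mendelson, 2015).

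Appendix A gives moment estimates and an inversion symmetry. Appendix B proves the upper bound, and Appendix C proves Proposition 5.1. Appendix D deduces Theorem 3.2, and Appendix E treats Gaussian data and Section 4.

## Impact Statement

This work is theoretical. It shows that stability predictions from finite-horizon limits or diffusion models can have the wrong sign in long runs. The results are limited to batch size one, a constant step ($\eta\ne1$ for SGD), one nonzero curvature level, and a small ratio of curved samples to dimension. The errors are asymptotic, with no rate claimed, so the formulas should not be used as tuning rules.

## A. Weakly Coupled Clock Systems

This appendix places (2) in a class that is closed under inversion. That symmetry will give the bottom half of the spectrum from the top half.

### A.1. Notation and Standing Conventions

Fix $a\ne0$ and consider
$$d\Phi_t=\mathrm{diag}(dZ_t)A\Phi_{t-}+B\Phi_t\,dt,\qquad A=aI+F,\qquad\Phi_0=I.\tag{11}$$
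In the *Poisson case*, the clocks have unit rate, $B=0$ and $a\ne-1$. In the *Brownian case*, $Z^i_t=bt+W^i_t$ for a fixed $b\in\mathbb R$. We use two hypotheses along a sequence with $\varepsilon\to0$.

- **(W)** $\|F\|+\|B\|\le K\varepsilon$.
- **(W+)** In addition to (W), $\max_i|F_{ii}|+\|B\|=o(\varepsilon)$, and $\|F_{S^c,S}v\|\ge K^{-1}\varepsilon\|v\|$ whenever $|S|\le\theta N$.

Equation (2) is the case $a=-\eta$, $b=1$, $B=0$, $F=-\eta(G-I)$. After a change of $K$, (D1) gives (W), and (D1)–(D3) give (W+).

The uncoupled propagator is the diagonal matrix $\mathcal E_{s,t}$ with entries
$$\mathcal E^i_{s,t}=(1+a)^{Z^i_t-Z^i_s}\qquad\text{or}\qquad \exp\big(a(Z^i_t-Z^i_s)-\tfrac12a^2(t-s)\big).$$
Its moments are $\mathbb E|\mathcal E^i_{s,t}|^p=e^{(t-s)\psi(p)}$, where, respectively,
$$\psi(p)=|1+a|^p-1\qquad\text{or}\qquad\psi(p)=pab+\tfrac12p(p-1)a^2.$$
The function $\chi(p)=\psi(p)/p$, with $\chi(0)=\psi'(0)$, is continuous and nondecreasing. The function $\psi$ is strictly convex, except in the Poisson case $a=-2$, where $\psi\equiv0$.

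We write $\mathcal F_t$ for the filtration of the clocks and $U_{t,i}$ for the $i$-th row of $U_t$. Constants $C$ may depend on the fixed parameters of a statement, but never on $N$, $q$ or $\varepsilon$. We always take $\varepsilon$ sufficiently small.

### A.2. Moment Estimates and Inversion

Each clock is a linear drift plus a martingale with predictable quadratic variation $t$. Hence, for predictable matrices $f_s$,
$$\mathbb E\Big\|\int_0^t\mathrm{diag}(dZ_s)f_s\Big\|_{\rm F}^2\le C(1+t)\int_0^t\mathbb E\|f_s\|_{\rm F}^2\,ds.\tag{12}$$

**Lemma A.1** (Bounded-time estimates)**.** *Assume (W). Let $U_0$ be a deterministic $N\times q$ matrix and $U_t=\Phi_tU_0$. Uniformly for $t$ in a bounded interval:*

*(a) $\mathbb E\|U_t-U_0\|_{\rm F}^2\le Ct\|U_0\|_{\rm F}^2$.*

*(b) $\mathbb E\|U_t-\mathcal E_{0,t}U_0\|_{\rm F}^2\le C\varepsilon^2\|U_0\|_{\rm F}^2$.*

*(c) If $t=mh$ with $m\in\mathbb N$, and $\xi^k=(\mathcal E_{kh,(k+1)h}-I)/a$, then*
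$$\mathbb E\Big\|U_t-U_0-\sum_{k<m}\xi^kAU_{kh}\Big\|_{\rm F}^2\le Ct\,(h\varepsilon^2+\|B\|^2)\|U_0\|_{\rm F}^2.$$

*(d) $\mathbb E\|U_0^\top\Phi_t\|_{\rm F}^2\le C\|U_0\|_{\rm F}^2$.*

*Proof.* Part (a) follows from (12) and Grönwall's inequality. So does (b), because $V_t=U_t-\mathcal E_{0,t}U_0$ starts at zero and solves
$$dV_t=\mathrm{diag}(dZ_t)(aV_{t-}+FU_{t-})+BU_t\,dt.$$

For (c), on $[kh,(k+1)h]$ put $\hat U_s=U_{kh}+a^{-1}(\mathcal E_{kh,s}-I)AU_{kh}$. This process solves $d\hat U_s=\mathrm{diag}(dZ_s)(a\hat U_{s-}+FU_{kh})$. Therefore
$$d(U_s-\hat U_s)=\mathrm{diag}(dZ_s)f_{s-}+BU_s\,ds,\qquad f_s=a(U_s-\hat U_s)+F(U_s-U_{kh}).$$
Part (a), (12) and Grönwall's inequality give $\mathbb E\|f_s\|_{\rm F}^2\le C(h\varepsilon^2+\|B\|^2)\|U_0\|_{\rm F}^2$. Summing over the intervals, the matrix in (c) equals $\int_0^t\mathrm{diag}(dZ_s)f_{s-}+\int_0^tBU_s\,ds$. Now apply (12).

For (d), put $M=(\mathbb EZ^1_1)A+B$. By independence of the clocks, $\Sigma_t=\mathbb E\Phi_t\Phi_t^\top$ solves
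$$\dot\Sigma=M\Sigma+\Sigma M^\top+\mathrm{diag}\big((A\Sigma A^\top)_{ii}\big).$$
Thus $\|\dot\Sigma\|\le C\|\Sigma\|$, and $\|\Sigma_t\|\le C$. $\square$

By independence of increments, these estimates also apply conditionally on $\mathcal F_s$ to any $\mathcal F_s$-measurable initial matrix. In the notation (10), let $D_k=U_{k+1}-\mathcal E_{k,k+1}U_k$. Part (b), applied to $U_kR_k^{1/2}$, gives
$$\mathbb E\big[\|D_kR_k^{1/2}\|_{\rm F}^2\,\big|\,\mathcal F_k\big]\le C\varepsilon^2e^{2\lambda k}\operatorname{tr}(R_k\Gamma_k).\tag{13}$$
Also $R_k^{1/2}\Gamma_kR_k^{1/2}\preceq I$, so $\operatorname{tr}(R_k\Gamma_k)\le q$.

**Lemma A.2** (Inversion)**.** *Under (W), there is a system $\check\Phi$ of the form (11) such that $\check\Phi_t$ has the law of $\Phi_t^{-1}$ for each $t$. It inherits (W) and (W+), with a different $K$. Moreover, $\check\chi(p)=-\chi(-p)$ and $\check\lambda_q=-\lambda_{N+1-q}$.*

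*Proof.* In the Poisson case, the inverse of the jump matrix $I+e_ie_i^\top A$ is $I+e_ie_i^\top\check A$, where $\check A=-\mathrm{diag}(1+A_{ii})^{-1}A$. Reversing the order of the jumps preserves their law. Take $\check a=-a/(1+a)$, so that $1+\check a=(1+a)^{-1}$. The diagonal entries of $\check F=\check A-\check aI$ are $O(|F_{ii}|)$. Its off-diagonal part is that of $F$, multiplied on the left by a bounded diagonal matrix with bounded inverse.

In the Brownian case, (11) is the Stratonovich equation driven by
$$L_t=\mathrm{diag}(W_t)A+t\big(bA+B-\tfrac12\mathrm{diag}(A_{ii})A\big).$$
The process $s\mapsto\Phi_{t-s}\Phi_t^{-1}$ solves the Stratonovich equation driven by $L_{t-s}-L_t$, which has the law of $-L$. Converting back to Itô form gives
$$\check A=A,\qquad\check b=a-b,\qquad\check B=\mathrm{diag}(F_{ii})A-B.$$

In both cases the hypotheses are inherited and $\check\psi(p)=\psi(-p)$. Finally, inversion takes reciprocals of the singular values and reverses their order. $\square$

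## B. Proof of the Upper Bound

This appendix bounds the total growth in excess of a trial rate.

**Proposition B.1** (Excess growth)**.** *Under (W), $\lambda_1\le\chi(2)+C\varepsilon$. Moreover, if $0<p<2$ and $\lambda>\chi(p)$, then*
$$\Lambda_q-q\lambda\le CN\varepsilon^{r(p)}\qquad\text{for every }q\le N.$$

*Proof.* Lemma A.1(b) gives $(\mathbb E\|\Phi_1u\|^2)^{1/2}\le(e^{\chi(2)}+C\varepsilon)\|u\|$. Iteration and Jensen's inequality prove the first claim.

For the second, take $U_0=I_N$ in (10), and put
$$\ell_{k,i}=e^{-\lambda k}\|U_{k,i}R_k^{1/2}\|\in[0,1],\qquad m_k=\frac1N\sum_i\mathbb E\,\ell_{k,i}^{\,p}.$$
Since $\ell_{k,i}^2\le\ell_{k,i}^p$, we have $\mathbb E\operatorname{tr}(R_k\Gamma_k)\le Nm_k$. Since $R_{k+1}\preceq R_k$,
$$\ell_{k+1,i}\le e^{-\lambda}|\mathcal E^i_{k,k+1}|\,\ell_{k,i}+e^{-\lambda(k+1)}\|D_{k,i}R_k^{1/2}\|.$$
Choose $\delta>0$ with $\kappa:=(1+\delta)e^{\psi(p)-p\lambda}<1$. Use $(x+y)^p\le(1+\delta)x^p+C_\delta y^p$, then Jensen's inequality and (13). This yields
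$$m_{k+1}\le\kappa m_k+C(\varepsilon^2m_k)^{p/2}.$$
As $m_k\le1$, it follows that $\limsup_km_k\le C\varepsilon^{r(p)}$.

Next,
$$\log\det R_{k+1}^{-1}-\log\det R_k^{-1}\le\operatorname{tr}(R_k\Gamma_{k+1}).$$
By Lemma A.1(a), the right side has mean at most $CNm_k$. On the other hand, for $k\ge1$,
$$\log\det R_k^{-1}\ge\log\det(I+\Gamma_k)\ge2\log\|\wedge^q\Phi_k\|-2\lambda qk.$$
Take expectations, divide by $k$, and let $k\to\infty$. $\square$

## C. Proof of Uniform Amplification

This appendix proves Proposition 5.1 for every system satisfying (W+) with strictly convex $\psi$. It suffices to treat an arbitrary sequence of deterministic orthonormal frames $U_0$.

### C.1. A Direction That Fails to Grow

Let $g\sim\mathcal N(0,I_q)$ be independent of all other randomness, and set
$$z=q^{-1/2}R_T^{1/2}g,\qquad \sigma=\varepsilon/\sqrt N.$$
Then $\mathbb E\|z\|^2=q^{-1}\mathbb E\operatorname{tr}R_T$ and $\mathbb E\|z\|^4\le3$. It is therefore enough to show that $\|z\|\to0$ in probability.

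The direction $z$ depends on the whole trajectory, but adapted norms control it. For a row vector $v$, put $|v|_k=(vR_kv^\top/q)^{1/2}$. Since $R_T\preceq R_k$, averaging over $g$ alone gives
$$\mathbb E_g|vz|^{\nu}\le|v|_k^{\nu}\le(\|v\|^2/q)^{\nu/2}\qquad(0\le k\le T,\ \ 0<\nu\le2).\tag{14}$$

Call a sequence of random vectors $v\in\mathbb R^N$ *negligible* if
$$\frac1N\sum_i\mathbb P(|v_i|\ge\delta\sigma)\to0\qquad\text{for every }\delta>0.$$
Finite sums of negligible vectors are negligible. So is the product of a negligible vector with a random diagonal matrix whose entries all have one fixed law.

**Lemma C.1** (Absence from most samples)**.** *For every fixed $t_0\ge0$, the vector $AU_{t_0}z$ is negligible.*

*Proof.* Fix $\delta>0$, a small $h\in(0,1]$, and an integer $t_2\ge t_0+1$. Put $t_1=t_0+h$. We will let $\varepsilon\to0$ first, then $t_2\to\infty$, and finally $h\to0$. In this proof, $C$ does not depend on $h$ or $t_2$, whereas terms written $O(\cdot)$ or $o(\cdot)$ may.

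**Step 1: selection of favorable clocks.** Put
$$w^i_{s,t}=|\mathcal E^i_{s,t}|^pe^{-(t-s)\psi(p)},\qquad \pi=\omega^{-1-2\beta}.$$
These weights have mean one and multiply over adjacent intervals.

We construct the clocks in two stages. First sample their increments after $t_2$. Given these, place each $i$ in a set $S$, independently, with probability
$$\pi\,w^i_{t_2,T}\,\mathbf 1\{\omega\le w^i_{t_2,T}\le1/\pi\}.$$
Under the law tilted by $w^i_{t_2,T}$, the variable $\log w^i_{t_2,T}$ is a sum of $T-t_2$ independent copies of a fixed variable with mean $\mathcal I$. Hence $\log w^i_{t_2,T}/\log\omega\to1+\beta$ in tilted probability. The events $\{i\in S\}$ are thus independent, with a common probability that is at most $\pi$ and equals $(1-o(1))\pi$.

Second, take independent clock families $Z',Z''$ on $[0,t_2]$, independent of the first stage. Let $Z^i$ have the increments of $Z'^i$ on $[0,t_2]$, except that for $i\in S$ its increments on $[t_0,t_2]$ are those of $Z''^i$. The restriction $Z|_{[0,t_2]}$ has the correct law and is independent of the first stage. Primes will mark objects built from $Z'$ or $Z''$. Note that $U'_{t_0}=U_{t_0}$.

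For a nonnegative family $X=(X_i)$, define
$$\widetilde{\mathbb E}X_i=\frac1{N\pi}\sum_i\mathbb E\big[\mathbf 1_{\{i\in S\}}w^i_{t_1,t_2}X_i\big].$$
This is integration against a measure $\widetilde{\mathbb P}$ of mass at most one, under which the index $i$ is also random. If $X$ depends only on $(Z,g)$, then
$$\widetilde{\mathbb E}X_i\le\frac1N\sum_i\mathbb E\big[w^i_{t_1,T}\mathbf 1\{w^i_{t_2,T}\ge\omega\}X_i\big].\tag{15}$$

**Step 2: the direction nearly vanishes on the selected rows.** Let $y_i=U_{t_2,i}/\mathcal E^i_{t_1,t_2}$. Telescoping gives
$$y_i=\frac{U_{T,i}}{\mathcal E^i_{t_1,T}}-\sum_{k=t_2}^{T-1}\frac{D_{k,i}}{\mathcal E^i_{t_1,k+1}}.$$
Put $c=\psi(p)-p\lambda>0$. For the $k$-th summand, use (15), drop the indicator, and apply (14) at time $k$. The factor $w^i_{k+1,T}$ then averages to one, and the remaining weight cancels the denominator. By Jensen's inequality and (13),
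$$\widetilde{\mathbb E}\Big|\frac{D_{k,i}z}{\mathcal E^i_{t_1,k+1}}\Big|^p\le e^{-(k+1-t_1)\psi(p)}\frac1N\sum_i\mathbb E|D_{k,i}|_k^p\le C\sigma^pe^{-ck}.$$

For the terminal term we keep the indicator, whose probability is at most $1/\omega$. We have $\sum_i|U_{T,i}|_T^2\le e^{2\lambda T}$ and $\omega^{-(1-p/2)}=\varepsilon^p$. Hölder's inequality therefore gives
$$\widetilde{\mathbb E}\Big|\frac{U_{T,i}z}{\mathcal E^i_{t_1,T}}\Big|^p\le Ce^{-T\psi(p)}\,\omega^{-(1-p/2)}\Big(\frac{e^{2\lambda T}}N\Big)^{p/2}=C\sigma^pe^{-cT}.$$
Sum these bounds, using Minkowski's inequality if $p\ge1$ and subadditivity if $p<1$. We obtain
$$\widetilde{\mathbb E}|y_iz|^p\le C\sigma^pe^{-ct_2}.\tag{16}$$

**Step 3: decoupling the selected rows.** Let $P$ be the coordinate projection onto $S$, and let $\Delta_s=U_s-U'_s$. We claim that, uniformly for $s\in[t_0,t_2]$,
$$\mathbb E\|PF\Delta_s\|_{\rm F}^2+\mathbb E\|PBU_s\|_{\rm F}^2=o(\pi\varepsilon^2q).\tag{17}$$
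Stochastic integrals in this step are estimated conditionally on $S$.

The second term in (17) is $O(\pi\|B\|^2q)$, because $S$ is independent of $U_s$. For the first term, put
$$\Delta^0_s=P(\mathcal E''_{t_0,s}-\mathcal E'_{t_0,s})U_{t_0}.$$
The set $S$ is independent of $Z'$, and also of $Z|_{[0,t_2]}$. Applying Lemma A.1(a,b) to $U$ and $U'$ separately gives
$$\mathbb E\|P\Delta_s\|_{\rm F}^2=O(\pi q),\qquad\mathbb E\|P\Delta_s-\Delta^0_s\|_{\rm F}^2=O(\pi\varepsilon^2q).$$
Outside $S$ the two systems share their clocks. Hence $(I-P)\Delta$ starts at zero and solves a linear equation forced only by rows of $FP\Delta$ and $BP\Delta$. By (12) and Grönwall's inequality, $\mathbb E\|(I-P)\Delta_s\|_{\rm F}^2=O(\pi\varepsilon^2q)$. Consequently,
$$\mathbb E\|F(\Delta_s-\Delta^0_s)\|_{\rm F}^2=O(\pi\varepsilon^4q).$$

The diagonal entries of $\mathcal E''_{t_0,s}-\mathcal E'_{t_0,s}$ are independent, centered, and independent of $(S,U_{t_0})$. Thus
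$$\mathbb E\|PF\Delta_s^0\|_{\rm F}^2=O\Big(\sum_{i,j}\mathbb P(i,j\in S)F_{ij}^2\,\mathbb E\|U_{t_0,j}\|^2\Big)=O\big(\pi^2\varepsilon^2q+\pi q\max_iF_{ii}^2\big).$$
Since $\pi\to0$, (W+) now gives (17).

On $[t_1,t_2]$, let $V_s=U_s-\mathcal E_{t_1,s}U_{t_1}$, and let $\hat V$ solve
$$d\hat V_s=\mathrm{diag}(dZ''_s)(a\hat V_{s-}+FU'_{s-}),\qquad\hat V_{t_1}=0.$$
The equation for $P(V-\hat V)$ is forced by $PF\Delta$ and $PBU$. By (12), (17) and Grönwall's inequality,
$$\mathbb E\|P(V_{t_2}-\hat V_{t_2})\|_{\rm F}^2=o(\pi\varepsilon^2q).$$

Define the decoupled rows
$$\hat y_i=U_{t_0,i}+\xi_i\,(AU_{t_0})_i+\frac{\hat V_{t_2,i}}{\mathcal E''^{\,i}_{t_1,t_2}},\qquad\xi_i=\frac{\mathcal E''^{\,i}_{t_0,t_1}-1}{a}.$$
For $i\in S$ we have $y_i-\hat y_i=Q_i+Q'_i$, where
$$Q=U_{t_1}-U_{t_0}-a^{-1}(\mathcal E_{t_0,t_1}-I)AU_{t_0},\qquad Q'_i=\frac{V_{t_2,i}-\hat V_{t_2,i}}{\mathcal E^i_{t_1,t_2}}.$$
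The matrix $Q$ is independent of $(S,w^i_{t_1,t_2})$, and Lemma A.1(c) with $m=1$ bounds its second moment. In the $p$-th moment of $Q'_i$, the weight again cancels the denominator. Using (14) and Jensen's inequality,
$$\widetilde{\mathbb E}|Q_iz|^2\le(Ch^2+o(1))\sigma^2,\qquad \widetilde{\mathbb E}|Q'_iz|^p=o(\sigma^p).\tag{18}$$

**Step 4: a small-ball bound in all directions at once.** For small $h$, there are $\alpha_h,\tau_h>0$ such that
$$\inf_{x\in\mathbb R}\mathbb P(|\xi_i-x|\ge\tau_h)\ge\alpha_h,\qquad\alpha_h\tau_h^2\ge h/12.\tag{19}$$
In the Poisson case, $\xi_i$ takes each of the values $0$ and $1$ with probability at least $he^{-h}$, so we take $(\alpha_h,\tau_h)=(he^{-h},1/2)$. In the Brownian case, $\xi_i/\sqrt h$ converges in law to a standard Gaussian as $h\to0$, so we take $(1/8,\sqrt h)$.

For $\zeta\in\mathbb R^q$, put
$$f(\zeta)=\frac1{N\pi}\sum_{i\in S}w''^{\,i}_{t_1,t_2}\,\mathbf 1\{|\hat y_i\zeta|\ge\tau_h\delta\sigma\},\qquad\bar f(\zeta)=\mathbb E[f(\zeta)\mid Z'].$$
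Given $Z'$, the $N$ terms defining $f$ are independent. Also $\xi_i$ is independent of $S$, of the weight, and of the other terms in $\hat y_i$. By (19), for every $\zeta$,
$$\bar f(\zeta)\ge(1-o(1))\,\frac{\alpha_h}{N}\,\#\{i:|(AU_{t_0}\zeta)_i|\ge\delta\sigma\}.\tag{20}$$

Because $z$ depends on the clocks, we need $f-\bar f$ to be small uniformly in $\zeta$. The indicators in $f$ are determined by which of the $2|S|$ points $\pm\hat y_i$ lie in a half-space. Half-spaces in $\mathbb R^q$ have VC dimension $q+1$. By Sauer's lemma, there are at most $(e+2e|S|/q)^{2q}$ indicator patterns.

For $M$ vectors of length at most $L$, the expected maximal absolute inner product with a vector of independent random signs is at most $L\sqrt{2\log(2M)}$. Symmetrize conditionally on $Z'$ and apply this bound. Then use Cauchy–Schwarz and Jensen, with $\mathbb E|S|\le N\pi$ and $\mathbb E\sum_{i\in S}(w''^{\,i}_{t_1,t_2})^2=O(N\pi)$. The result is
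$$\mathbb E\sup_\zeta|f(\zeta)-\bar f(\zeta)|=O\bigg(\sqrt{\frac q{N\pi}\log\Big(e+\frac{2eN\pi}{q}\Big)}\bigg)=o(1),\tag{21}$$
since $N\pi/q\ge\omega^\beta\to\infty$.

**Step 5: comparison of the bounds.** Evaluate (20) at $\zeta=z$ and use (21). Then apply Markov's inequality to (16) and (18). This gives
$$\begin{aligned}\frac{\alpha_h}{N}\sum_i\mathbb P\big(|(AU_{t_0}z)_i|\ge\delta\sigma\big)&\le\widetilde{\mathbb P}\big(|\hat y_iz|\ge\tau_h\delta\sigma\big)+o(1)\\&\le\frac{Ce^{-ct_2}}{(\tau_h\delta)^p}+\frac{Ch^2}{(\tau_h\delta)^2}+o(1).\end{aligned}$$
The probabilities on the left do not depend on $h$ or $t_2$. Let $\varepsilon\to0$ and then $t_2\to\infty$. By (19), the limit superior of their average is at most $Ch/\delta^2$. Letting $h\to0$ proves the lemma. $\square$

### C.2. Spreading Forces the Direction to Vanish

*Proof of Proposition 5.1.* Fix $t>0$ and put $v=(U_t-U_0)z$. By Lemma C.1, $Av$ is negligible.

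We next show that $v$ is negligible. Fix $m$ and put $h=t/m$. Lemma A.1(c) and (14) give
$$v=\sum_{k<m}\xi^kAU_{kh}z+v',\qquad\frac1N\mathbb E\|v'\|^2\le C_t(h+o(1))\sigma^2.$$
The sum is negligible by Lemma C.1. Since $m$ is arbitrary, so is $v$. Hence $Fv=Av-av$ is negligible too.

There is therefore a deterministic sequence $\delta\to0$ such that the set
$$S_*=\{i:|v_i|>\delta\sigma\ \text{ or }\ |(Fv)_i|>\delta\sigma\}$$
has size at most $\delta N$ with probability tending to one. Outside $S_*$, both $v$ and $Fv$ have norm at most $\delta\varepsilon$. When $|S_*|\le\theta N$, the spreading condition gives
$$K^{-1}\varepsilon\|v_{S_*}\|\le\|F_{S_*^c,S_*}v_{S_*}\|\le\|(Fv)_{S_*^c}\|+\|F\|\,\|v_{S_*^c}\|\le\delta\varepsilon(1+K\varepsilon).$$
Thus $\|v\|\to0$ in probability. By Lemma A.1(b) and (14), also $\|(\mathcal E_{0,t}-I)U_0z\|\to0$ in probability.

Finally,
$$\|z\|^2=\|U_0z\|^2\le4\|(\mathcal E_{0,t}-I)U_0z\|^2+\sum_i\mathbf 1\{|\mathcal E^i_{0,t}-1|<\tfrac12\}\,|U_{0,i}z|^2.$$
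By (14), the last sum has mean at most $\mathbb P(|\mathcal E^1_{0,t}-1|<\frac12)$. This probability tends to zero as $t\to\infty$, by the central limit theorem for $\log|\mathcal E^1_{0,t}|$, whose variance is $t\psi''(0)>0$. Since $t$ was arbitrary, $\|z\|\to0$ in probability. $\square$

## D. Proof of the Spectral Law

This appendix turns amplification within one window into growth over infinite time.

**Proposition D.1** (Volume lower bound)**.** *Assume (W+) and that $\psi$ is strictly convex. Let $p,\lambda,\beta,q,T$ be as in Proposition 5.1, and put $H_k=\sum_{j=k}^{k+T}\Gamma_j$. Uniformly in $k$ and $U_0$,*
$$\mathbb E(\log\det H_k-\log\det H_{k+1})_+=o(q).\tag{22}$$
*Consequently, $\Lambda_q\ge q(\lambda-o(1))$.*

*Proof.* Put $M=\Gamma_k^{-1/2}\big(\sum_{j=k+1}^{k+T}\Gamma_j\big)\Gamma_k^{-1/2}$. Then
$$H_k=\Gamma_k^{1/2}(I+M)\Gamma_k^{1/2},\qquad H_{k+1}\succeq\Gamma_k^{1/2}M\Gamma_k^{1/2}.$$
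The inequality $\log(1+1/x)\le(x(1+x))^{-1/2}$ and Cauchy–Schwarz give
$$\log\det H_k-\log\det H_{k+1}\le\log\det(I+M^{-1})\le\big(\operatorname{tr}M^{-1}\cdot\operatorname{tr}(I+M)^{-1}\big)^{1/2}.$$

Given $\mathcal F_k$, the matrix $(I+M)^{-1}$ has the law of $R_T$ for the orthonormal frame $O=e^{-\lambda k}U_k\Gamma_k^{-1/2}$. Its expected trace is $o(q)$, uniformly, by Appendix C.

To bound $\operatorname{tr}M^{-1}$, let $\Psi=\Phi_{k+1}\Phi_k^{-1}$. Then $M\succeq e^{-2\lambda}(\Psi O)^\top\Psi O$. The matrix $O^\top\Psi^{-1}$ is a left inverse of $\Psi O$, and the pseudoinverse has the least Frobenius norm among left inverses. By Lemmas A.2 and A.1(d),
$$\mathbb E\operatorname{tr}M^{-1}\le e^{2\lambda}\,\mathbb E\|O^\top\Psi^{-1}\|_{\rm F}^2\le Cq.$$
A second application of Cauchy–Schwarz proves (22).

Since $H_0\succeq I$, summing (22) gives $\mathbb E\log\det H_k\ge-k\,o(q)$. In the other direction,
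$$\mathbb E\log\det H_k\le2\,\mathbb E\log\|\wedge^q\Phi_k\|-2\lambda qk+\mathbb E\operatorname{tr}M.$$
For a fixed system, the last term is bounded in $k$ by Lemma A.1(a). Divide by $k$ and let $k\to\infty$. $\square$

*Proof of Theorem 3.2.* We prove the statements for all systems (11), under (W) and (W+) respectively. To obtain uniformity, it suffices to consider sequences of indices $q\le(N+1)/2$ along which $p_q\to p_*\in[0,2]$.

**Upper bound.** If $p_*=2$, use $\lambda_q\le\lambda_1\le\chi(2)+C\varepsilon$. Otherwise take $p\in(p_*,2)$ and $\lambda>\chi(p)$. By Proposition B.1,
$$\lambda_q\le\Lambda_q/q\le\lambda+C\varepsilon^{r(p)-r(p_q)}=\lambda+o(1).$$
In both cases $\lambda_q\le\Lambda_q/q\le\chi(p_*)+o(1)$. Applying this to $\check\Phi$ gives the second inequality in (7).

**Lower bound.** If $p_*=0$ or $\psi\equiv0$, then
$$\lambda_q\ge\lambda_{N+1-q}\ge\chi(-p_*)-o(1)=\chi(p_*)-o(1).$$
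Otherwise choose $0<p<p'<p_*$ and $\lambda<\chi(p)$. Put $q'=\lfloor N\varepsilon^{r(p')}\rfloor$, so that $q'/q\to\infty$. Define $\beta$ by $(1+3\beta)r(p)=r(p')$. Proposition D.1 gives
$$q'(\lambda-o(1))\le\Lambda_{q'}\le q\lambda_1+(q'-q)\lambda_q.$$
Since $\lambda_1\le C$, we obtain $\lambda_q\ge\lambda-o(1)$. Now let $\lambda\uparrow\chi(p)$ and $p\uparrow p_*$.

Thus $\lambda_q$ and $\Lambda_q/q$ both converge to $\chi(p_*)$. Lemma A.2 gives the statement for $\lambda_{N+1-q}$. $\square$

## E. Gaussian Designs and Proportional Models

This appendix verifies Assumption 2.4 for Gaussian data and proves the results of Section 4.

**Lemma E.1** (Gaussian spreading)**.** *Let $d\ge16N$ and $\varepsilon=\sqrt{N/d}$. With probability tending to one as $N\to\infty$, uniformly in $d$, conditions (D1) and (D3) hold with $K=5$ and $\theta=10^{-3}$, and $\max_i|G_{ii}-1|\le5N^{-1/4}\varepsilon$.*

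*Proof.* We use the following bound (Vershynin, 2012, Corollary 5.35). For $m\ge k$, the singular values of an $m\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt m$, except with probability at most $2e^{-t^2/2}$.

With $(m,k,t)=(d,N,\sqrt N)$, the eigenvalues of $G^{1/2}$ lie in $[1-2\varepsilon,1+2\varepsilon]$. This gives (D1) and $G\succeq I/4$. The choice $(d,1,N^{1/4})$ and a union bound over $i$ give the diagonal estimate.

For $|S|=k\le\theta N$, conditioning on $(x_j)_{j\in S}$ shows that $G_{S^c,S}=d^{-1/2}\,\Xi\,G_{S,S}^{1/2}$, where $\Xi$ is an $(N-k)\times k$ standard Gaussian matrix. With $t=\sqrt N/4$, the least singular value of $\Xi$ is at least $\sqrt N/2$, except with probability $2e^{-N/32}$. There are at most $(e/\theta)^{\theta N}\le e^{N/100}$ such sets $S$. A union bound and $G_{S,S}^{1/2}\succeq I/2$ prove (D3). $\square$

*Proof of Theorem 3.1.* By passing to subsequences, we may assume that $N\to\infty$ or that $N$ is constant. In the first case, Theorem 3.2(2) applies along every sequence of matrices satisfying the conclusions of Lemma E.1. Its error is therefore uniform on those events.

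In the second case, (D1) holds with $\varepsilon=d^{-1/4}$, with probability tending to one. For either choice of $\varepsilon$, all the orders $p_q$ tend to zero. The bounds (7) then force every exponent to converge to $\chi(0)$. $\square$

*Proof of Corollary 4.1.* For each fixed small $\phi$, we have $p_q\to2s/(1+s)$ as $n\to\infty$. Suppose the claim fails along a sequence $\phi_k\to0$. Then we can choose $n_k\to\infty$ with $p_q\to2s/(1+s)$, together with Gram matrices that satisfy the conclusions of Lemma E.1 but violate the stated bound. This contradicts Theorem 3.2(2).

For the last assertion, $\chi_{\rm SGD}(1)-\chi_{\rm SGF}(1)=2(\eta-1)$ when $\eta>1$. $\square$

*Proof of Theorem 4.2.* Let $\mathcal V$ be the span of $x_1,\dots,x_N$. We work on the event of Lemma E.1 for these samples. Factor
$$J_m=(1-\eta\rho/n)\tilde J_m,\qquad\tilde J_m=I-\frac{\eta\,Y_{i_m}}{1-\eta\rho/n}\,x_{i_m}x_{i_m}^\top.$$
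The scalar factor contributes $-\eta\rho+o(1)$ per epoch, and $\tilde J_m$ fixes $\mathcal V^\perp$.

Run the steps at the times of a Poisson process of rate $n$. On $\mathcal V$, the product of the $\tilde J_m$ is then (2), with $G$ replaced by $G/(1-\eta\rho/n)$. This replacement has size $O(1/n)=o(\varepsilon)$, so (D1)–(D3) persist. For SGF, the tangent flow is exactly $e^{-\eta\rho t}$ times the flow of Definition 2.1.

**Part 1.** Let $v_m$ be the projection of $\tilde J_{m-1}\cdots\tilde J_0u_0$ onto $\mathcal V$. By rotational invariance, $\|v_0\|^2/d$ has the $\mathrm{Beta}(N/2,(d-N)/2)$ law. Hence $\|v_0\|^2/N\to1$ in probability.

Given the data and the past, the mean of $\|v_{m+1}\|^2$ is at most $(1+C_0/n)\|v_m\|^2$, because $\|G\|$ is bounded. The maximal inequality for nonnegative supermartingales gives
$$\max_{m\le cn\log d}\|v_m\|^2=O_{\mathbb P}(Nd^{C_0c}).$$
This is $o_{\mathbb P}(d)$ when $C_0c<1-\gamma$. The component in $\mathcal V^\perp$ has constant squared norm $d-o_{\mathbb P}(d)$, which proves part 1.

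**Part 2.** We have $p_1\to2\gamma$. Without the scalar factor, Theorem 3.2 gives the top exponent $\chi(2\gamma)+o(1)$ on $\mathcal V$, and the exponent on $\mathcal V^\perp$ is zero. Taking the larger of the two and restoring the factor gives (9).

**Part 3.** Choose $p<2\gamma$ and $\lambda$ with $\frac34\chi(2\gamma)<\lambda<\chi(p)$. For small $\beta$, Proposition D.1 applies with $q=1$ and $T=O(\log d)$. Take $U_0$ to be the normalized coefficient vector of $v_0$, and let $k=\lceil C_1\log d\rceil$.

By (22) and Markov's inequality, $\log H_k\ge-o_{\mathbb P}(k)$. Hence some $j\in[k,k+T]$ satisfies
$$\log\|\Phi_jU_0\|\ge\lambda j-o_{\mathbb P}(k).$$
The coefficient norm and the Euclidean norm on $\mathcal V$ are uniformly equivalent. Also $\|v_0\|/\|u_0\|\ge d^{-1/2}$ with probability tending to one. Finally, the number of steps taken by time $j$ is $nj(1+o_{\mathbb P}(1))$, uniformly in $j\ge1$. At the corresponding epoch time $t=O(\log d)$,
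$$\Lambda^{(d)}_{1,t}+\eta\rho\ge\lambda-\frac1{2C_1}-o_{\mathbb P}(1).$$
Taking $C_1$ large completes the proof. $\square$
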